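\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{On the Security of Combinatorial All-or-nothing Transforms with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial $(t,s,v)$ all-or-nothing transform (AONT) is a bijection on $s$-tuples over an alphabet of size $v$ in which any $s-t$ outputs are consistent with every value of any $t$ inputs. Its security is measured by the entropy $H(\mathcal X|\mathcal Y)$ of $t$ inputs given $s-t$ outputs, which depends on the input distribution. Gu, Akao, Esfahani, Miao and Sakurai bounded this entropy for independent inputs and left general distributions open.

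For every input distribution, and all $1\le t<s$ and $v\ge2$ for which an AONT exists, we determine the smallest and the largest value of $H(\mathcal X|\mathcal Y)$ over all combinatorial $(t,s,v)$-AONTs, up to additive constants that depend only on $s$. The resulting bounds are never weaker than the earlier ones, and for some independent inputs both are better by a constant multiple of $\log v$. The constant for the smallest value is below two bits when $v>s-t$. The constant for the largest value comes from Keevash's decomposition theorem and is very large. We also give a closed formula for the best security that one AONT can offer against all sets of $s-t$ outputs, with error $O_s(1)$ for independent inputs and $\log\log v+O_s(1)$ in general.
\end{abstract}

\section{Introduction}

Rivest~\cite{Rivest} introduced all-or-nothing transforms (AONTs) in order to slow down exhaustive key search. The message is transformed before encryption, so that an attacker has to recover every block before learning about any one of them. Stinson~\cite{Stinson} gave an unconditionally secure version, and D'Arco, Esfahani and Stinson~\cite{DES} extended it to protect any $t$ inputs when $t$ outputs are missing.

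\subsection{Combinatorial AONT}

Throughout, $1\le t<s$, $v\ge 2$, $\Gamma=[v]=\{1,\dots,v\}$, and logarithms are binary. We write
\[
d=s-t,\qquad M=v^d,\qquad N=\binom st .
\]
The letter $I$ always denotes a $t$-subset of $[s]$, and $J$ a $d$-subset.

\begin{definition}[\cite{DES,Stinson}]\label{def}
Let $\cE$ be the family consisting of $[s]$, of $[2s]\setminus[s]$, and of all the sets $I\cup\{s+j:j\in J\}$. A \emph{combinatorial $(t,s,v)$-AONT} is a $v^s\times 2s$ array $A$ over $\Gamma$ such that, for each $E\in\cE$, every $s$-tuple occurs exactly once in the columns $E$.
\end{definition}

The rows of $A$ are the pairs $(x,\phi(x))$ for a bijection $\phi$ of $\Gamma^s$. Let the input $X=(X_1,\dots,X_s)$ have distribution $P$, and let $Y=\phi(X)$. The uncertainty about the inputs $\mathcal X=X_I$ that remains after the outputs $\mathcal Y=Y_J$ are seen is $H(X_I|Y_J)$. Esfahani and Stinson~\cite{ES} showed that perfect security, meaning $H(X_I|Y_J)=H(X_I)$ for all $I$ and $J$, holds for uniform $P$ but fails in general. This leads to the following quantitative question.

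\begin{problem}\label{prob}
Given $P$, how small and how large can $H(X_I|Y_J)$ be for a combinatorial $(t,s,v)$-AONT?
\end{problem}

Gu, Akao, Esfahani, Miao and Sakurai proved the following bounds.

\begin{theorem}[{\cite[Theorem 10]{Gu}}]\label{old}
If $X_1,\dots,X_s$ are mutually independent, then for every combinatorial $(t,s,v)$-AONT the value $H(X_I|Y_J)$ does not depend on $I$, and
\[
\max\Big\{0,\sum_{i\in[s]}H(X_i)-d\log v\Big\}\le H(X_I|Y_J)\le\min_{|I'|=t}\sum_{i\in I'}H(X_i).
\]
\end{theorem}

They also found the exact value when $s-t$ of the inputs are jointly uniform and independent of the rest, and they asked about other dependent distributions.

\subsection{Results and related work}

We solve Problem~\ref{prob} for every $P$, up to an additive constant that depends only on $s$. Section~\ref{sec:bounds} defines two numbers $L(P)$ and $U(P)$, the second by linear programming, such that every AONT satisfies
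\[
L(P)\le H(X_I|Y_J)\le U(P).
\]
These bounds imply Theorem~\ref{old}. Our main result is that, whenever a $(t,s,v)$-AONT exists, each of them is attained up to $O_s(1)$ \emph{for every $P$} (Theorems~\ref{thm:low} and~\ref{thm:up}). The AONTs that attain them depend on $P$ and $J$. Theorem~\ref{thm:all} treats one AONT against all sets $J$ at once.

For independent inputs the answer is easy to compare with Theorem~\ref{old}. Let $P_i$ be the distribution of $X_i$ and let $\imath_i=\log(1/P_i(X_i))$, so that $H(X_i)=\E\,\imath_i$. We obtain
\begin{align}
\min_A H(X_I|Y_J)&=\E\max\Big\{0,\sum_{i\in[s]}\imath_i-d\log v\Big\}+O_s(1),\label{intro1}\\
\max_A H(X_I|Y_J)&=\E\min_{|I'|=t}\sum_{i\in I'}\imath_i+O_s(1).\label{intro2}
\end{align}
In Theorem~\ref{old} the expectations are inside the maximum and the minimum. Moving them outside can change both bounds by a constant multiple of $\log v$. In Example~\ref{ex:gap}, with three blocks of $128$ bits, the interval $[0,65]$ shrinks to $[15,18.6]$.

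The two inequalities have close precedents. The lower one follows from the bound of Cicalese, Gargano and Vaccaro~\cite{CGV} on the entropy of a function with a given number of values. The upper one uses majorization in the way known from minimum entropy coloring~\cite{CFJ}. A majorization bound defined by a linear program appears in~\cite{Inj} for coordinatewise injective functions of two variables, and the case $(t,s)=(1,2)$ of our upper inequality with independent inputs should be credited to that paper. The main contribution here is the converse: for all parameters and distributions, the bounds are nearly attained by arrays that meet every condition of Definition~\ref{def}. The proofs use the collision argument from privacy amplification~\cite{BBCM}, the rounding method of Beck and Fiala~\cite{BF}, and Keevash's decomposition theorem~\cite{K2}.

Section~\ref{sec:bounds} proves the bounds and shows that the lower one is nearly attained. Section~\ref{sec:up} does the same for the upper one. Section~\ref{sec:all} deals with all output sets together and with independent inputs, and Section~\ref{sec:end} lists what remains open.

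\section{AONT with arbitrary inputs}\label{sec:bounds}

Write $p(x)=\Pr[X=x]$, and $p_D(x)=\Pr[X_D=x_D]$ for $D\subseteq[s]$. A \emph{fiber} is a set $\{x\in\Gamma^s:x_I=u\}$. Every fiber has $M$ points, and every point lies in $N$ fibers. Given an AONT and a set $J$, a \emph{class} is a set $\{x:\phi(x)_J=y\}$. By Definition~\ref{def}, each of the $M$ classes meets each fiber in exactly one point. So $(X_I,Y_J)$ determines $X$, and, as observed in~\cite{Gu},
\begin{equation}\label{identity}
\sigma_A(J):=H(X_I|Y_J)=H(X|Y_J)=H(X)-H(Y_J)
\end{equation}
does not depend on $I$.

\subsection{General bounds}

Let $\theta$ be the largest nonnegative solution of $\sum_x\min\{p(x),\theta\}=M\theta$, and put
\[
g(x)=\max\{p(x),\theta\},\qquad L(P)=\E\log\frac{g(X)}{p(X)} .
\]
For $k=0,1,\dots,M$, put
\[
\alpha_k=\max\Big\{\sum_xp(x)f(x)\ :\ f\colon\Gamma^s\to[0,1]\text{ has sum $k$ on every fiber}\Big\}.
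\]
The constant function $k/M$ is feasible, and $\alpha_0=0\le\alpha_k\le1=\alpha_M$. Averaging optimal solutions for $k-1$ and $k+1$ shows that $\alpha_k$ is concave in $k$. Hence the differences $Q_k=\alpha_k-\alpha_{k-1}$ form a nonincreasing probability distribution $Q$ on $[M]$. Put
\[
U(P)=H(X)-H(Q).
\]

\begin{theorem}\label{thm:bounds}
For every distribution $P$ on $\Gamma^s$, every combinatorial $(t,s,v)$-AONT $A$ and every $J$,
\begin{enumerate}
\item[(1)] $\sigma_A(J)\ge L(P)\ge\max\{0,H(X)-d\log v\}$;
\item[(2)] $\sigma_A(J)\le U(P)\le\min_IH(X_I)$.
\end{enumerate}
\end{theorem}

We often use Gibbs' inequality~\cite{CT}: if $w\ge0$ and $\sum_zw(z)\le1$, then $H(Z)\le\E\log(1/w(Z))$. It has the following standard consequence.

\begin{lemma}\label{lem:dom}
Let $a_1\ge a_2\ge\cdots$ be a finitely supported probability distribution. If a random positive integer $Z$ satisfies $\Pr[Z\le k]\ge a_1+\dots+a_k$ for all $k$, then $H(Z)\le H(a)$.
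\end{lemma}

\begin{proof}
Since $\log(1/a_k)$ is nondecreasing in $k$, we have $H(Z)\le\E\log(1/a_Z)\le\sum_ka_k\log(1/a_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
(1) Let $\bar p(x)$ be the probability of the class of $x$. By~\eqref{identity},
\begin{equation}\label{diff}
\sigma_A(J)-L(P)=\E\log\frac{\bar p(X)}{g(X)} .
\end{equation}
We have $g=\theta+(p-\theta)^+$, and the ratios $p/\bar p$ sum to $1$ on each class of positive probability. Therefore
\[
\E\frac{g(X)}{\bar p(X)}\le M\theta+\sum_x(p(x)-\theta)^+=\sum_xp(x)=1,
\]
and~\eqref{diff} is nonnegative by Jensen's inequality. Next,
\begin{equation}\label{mass}
\E\frac1{g(X)}\le M .
\end{equation}
If $\theta>0$, the left side is $\sum_x\min\{p(x),\theta\}/\theta=M$. If $\theta=0$, it is the size of the support of $P$. This size is below $M$, as otherwise the equation defining $\theta$ would have a positive solution by continuity. Thus $H(X)-L(P)=\E\log(1/g(X))\le\log M$. Clearly $L(P)\ge0$.

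(2) Let $a_1\ge\dots\ge a_M$ be the probabilities of the classes. The indicator of a union of $k$ classes is feasible for $\alpha_k$, so $\alpha_k\ge a_1+\dots+a_k$. Lemma~\ref{lem:dom} gives $H(Q)\le H(a)=H(Y_J)$, which is the first inequality.

For the second, fix $I$. Let $b^u$ be the conditional distribution of $X$ given $X_I=u$, sorted in nonincreasing order, and let $b=\sum_u\Pr[X_I=u]\,b^u$. The constraints from the fibers of $I$ alone give $\alpha_k\le b_1+\dots+b_k$. By Lemma~\ref{lem:dom} and the concavity of entropy,
\begin{equation}\label{sorted}
H(Q)\ge H(b)\ge H(X|X_I),
\end{equation}
so $U(P)\le H(X_I)$.
\end{proof}

\begin{remark}\label{rem:L}
Up to one bit, $L(P)$ has a simpler form:
\[
L(P)\le\E\max\Big\{0,\log\frac1{p(X)}-d\log v\Big\}\le L(P)+1 .
\]
The first inequality holds because $\theta\le1/M$. The second holds because $\E\log\frac{p(X)+1/M}{g(X)}\le\log 2$, by Jensen's inequality and~\eqref{mass}.
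\end{remark}

\subsection{AONT close to the lower bound}

Any AONT can be brought close to the lower bound by renaming its input symbols.

\begin{theorem}\label{thm:low}
Fix $P$ and $J$. In any combinatorial $(t,s,v)$-AONT, the symbols of each input column can be permuted so that the resulting AONT $A$ satisfies
\[
\sigma_A(J)\le L(P)+\log\Big(1+\Big(\frac v{v-1}\Big)^{d}\Big).
\]
The last term is at most $s$, and it is less than $2$ if $v>d$.
\end{theorem}

\begin{proof}
Replace $\phi$ by $\phi\circ\pi$, where $\pi$ applies independent uniformly random permutations to the $s$ coordinates. Suppose that $x\ne x'$ differ exactly on a set $D$ of $w$ positions. Given $\pi(x)$, the tuple $\pi(x')$ is uniform among the $(v-1)^w$ tuples that differ from $\pi(x)$ exactly on $D$. If $w\le d$, none of these is in the class of $\pi(x)$. If $w>d$, at most $(v-1)^{w-d}$ of them are, since the $s-w$ entries outside $D$ and $w-d$ further entries determine a member of the class.

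So $x$ and $x'$ share a class of $\phi\circ\pi$ with probability at most $\beta=(v-1)^{-d}$, and $\E_\pi\bar p(x)\le p(x)+\beta$. By~\eqref{diff}, Jensen's inequality and~\eqref{mass},
\[
\E_\pi\sigma_A(J)-L(P)\le\log\E\frac{p(X)+\beta}{g(X)}\le\log(1+\beta M).
\]
Some $\pi$ does at least as well as the average. Finally, $\beta M\le2^d$ always, and $\beta M\le e$ if $v>d$.
\end{proof}

Theorems~\ref{thm:bounds} and~\ref{thm:low} and Remark~\ref{rem:L} give~\eqref{intro1}.

\section{AONT close to the upper bound}\label{sec:up}

We write $C_s$ for a constant that depends only on $s$.

\begin{theorem}\label{thm:up}
Suppose that a combinatorial $(t,s,v)$-AONT exists. Then for every distribution $P$ on $\Gamma^s$ and every $J$ there is a combinatorial $(t,s,v)$-AONT $A$ with
\[
\sigma_A(J)\ge U(P)-C_s .
\]
\end{theorem}

By~\eqref{identity}, we have to send the likely inputs to few values of $Y_J$. Points of one fiber must receive different values. The next lemma says that, up to a constant factor, there is no other obstruction.

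\subsection{A general lemma}

\begin{lemma}\label{lem:place}
For each $s$ there is an integer $K$ with the following property. Suppose that $v\ge K$ or that a combinatorial $(t,s,v)$-AONT exists. Let $S_1\subseteq S_2\subseteq\cdots$ be subsets of $\Gamma^s$ such that $S_m$ has at most $m^d$ points in every fiber.
\begin{enumerate}
\item[(a)] For each $d$-set $J_0\subseteq[s]$ there is a combinatorial $(t,s,v)$-AONT with $\phi(x)_{J_0}\in[Km]^d$ for all $m$ and all $x\in S_m$.
\item[(b)] If also $|S_m|\le m^s$ for all $m$, there is one with $\phi(x)\in[Km]^s$ for all $m$ and all $x\in S_m$.
\end{enumerate}
\end{lemma}

We will choose some rows greedily and obtain the rest from a decomposition theorem. A \emph{complex} is a family $\Phi$ of tuples $\psi\in\Gamma^D$, $D\subseteq[2s]$, that is closed under restriction and contains all tuples with $|D|\le1$. Write $\Phi_D=\Phi\cap\Gamma^D$. The complex is \emph{$\xi$-dense} if, for all $\psi\in\Phi_D$ and $c\in[2s]\setminus D$, at least $(1-\xi)v$ extensions of $\psi$ to $D\cup\{c\}$ lie in $\Phi$. It is \emph{balanced} if, for all $D$ and $\psi\in\Gamma^D$, the number of extensions of $\psi$ in $\Phi_E$ is the same for all $E\in\cE$ containing $D$.

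\begin{lemma}[a case of {\cite[Theorem 7.6]{K2}}; see also {\cite[Theorem 5.15]{K3}}]\label{lem:K}
There are $\xi>0$ and $v_0$, depending only on $s$, such that the following holds for $v\ge v_0$. For every balanced $\xi$-dense complex $\Phi$ there is a set $\mathcal R\subseteq\Gamma^{2s}$ such that, for each $E\in\cE$, restriction to $E$ is a bijection from $\mathcal R$ onto $\Phi_E$.
\end{lemma}

\begin{proof}
Identify a tuple with its set of (column, symbol) pairs, so that $\Phi$ is a $2s$-partite simplicial complex on $n=2sv$ vertices. We apply Keevash's theorem to decompose $G=\bigcup_{E\in\cE}\Phi_E$ into copies of the hypergraph $\cE$, with $[2s]$ partitioned into singletons. In this case the theorem reads as follows. Let $h=2^{50(2s)^3}$, let $\omega>0$ be sufficiently small in terms of $s$, and let $n$ be sufficiently large in terms of $s$ and $\omega$. Then $\mathcal R$ exists if three conditions hold.
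\begin{itemize}
\item \emph{Divisibility:} $\Phi$ is balanced.
\item \emph{Regularity:} the members of $\Phi_{[2s]}$ can be given weights in $[\omega n^{-s},\omega^{-1}n^{-s}]$ so that those extending any one member of $G$ have total weight within $\omega^{h^{20}}$ of $1$.
\item \emph{Extendability:} if $F$ is a $2s$-partite simplicial complex with at most $h$ vertices in each part and $F'$ is an induced subcomplex, then every part-preserving embedding of $F'$ in $\Phi$ extends to at least $\omega n^{|V(F)\setminus V(F')|}$ such embeddings of $F$.
\end{itemize}
(The general theorem also requires new faces on the column sets $E\in\cE$ to land in $G$. This is automatic here.)

Fix a sufficiently small $\omega\le(4s)^{-2sh}$, then take $\xi$ small and $v_0$ large. Each member of $G$ has between $(1-\xi)^sv^s$ and $v^s$ extensions in $\Phi_{[2s]}$, so the constant weight $v^{-s}$ gives regularity. For extendability, embed the new vertices one at a time. Each lies in at most $(h+1)^{2s}$ faces, so it has at least $v-(h+1)^{2s}\xi v-h\ge v/2=n/(4s)$ possible images.
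\end{proof}

The sets $S_m$ may contain almost all completions of some partial input, so the tuples left after covering them need not form a dense complex. We therefore cover such places completely before using Lemma~\ref{lem:K}. Treating the dense places first is a familiar step in completion problems; see, e.g.,~\cite{NSW}.

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Take $\xi$ and $v_0$ from Lemma~\ref{lem:K}. Put $\eta=\xi/(4|\cE|)$, choose an integer $B>|\cE|(1+s/\eta)$, and put
\[
\varepsilon=\min\Big\{\frac{\xi}{2^{s+1}},\frac1{s2^s(2B)^s}\Big\},\qquad\gamma=\frac{\varepsilon^s}2 .
\]
Let $K$ be an integer that is at least $\max\{v_0,B,1/\eta,1/\gamma\}$ for every $t<s$. If $v<K$, any AONT has the required property. So assume $v\ge K$, and put $m_0=\lfloor\gamma v\rfloor$ and $m_1=\lfloor v/B\rfloor$. Then $1\le m_0<v/(2B)\le m_1$.

\emph{Step 1: enlarging $S_{m_0}$.} For a partial input $u\in\Gamma^D$, $D\subseteq[s]$, let $\rho(u)$ be the fraction of its completions in $\Gamma^s$ that lie in $S_{m_0}$. Call $u$ \emph{heavy} if $\rho(u)\ge\varepsilon^{s-|D|}$. Call it \emph{clean} if none of its restrictions, including $u$ itself, is heavy.

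If $|D|\le t$, the completions of $u$ form a disjoint union of fibers, so $\rho(u)\le(m_0/v)^d<\varepsilon^s$. Hence all partial inputs with at most $t$ entries are clean. If $u$ is not heavy and $i\in[s]\setminus D$, then at most $\varepsilon v$ extensions of $u$ to position $i$ are heavy, because $\rho(u)$ is the average of $\rho$ over these $v$ extensions. Applying this to each restriction of $u$, we get:
\begin{equation}\label{clean}
\text{a clean partial input has at most $2^s\varepsilon v$ unclean extensions to any one new position.}
\end{equation}

Let $S^*$ be the set of unclean points of $\Gamma^s$. It contains $S_{m_0}$. Starting from the $t$ entries that define a fiber and using~\eqref{clean} $d$ times, we see that $S^*$ fills at most a fraction $s2^s\varepsilon\le(2B)^{-s}$ of the fiber. Hence $S^*$ has at most $m_1^d$ points in each fiber, and $|S^*|\le m_1^s$.

Give each $x\in S_{m_0}$ the \emph{level} $\min\{m:x\in S_m\}$, and give the other points of $S^*$ the level $m_1$. For each level $m$, there are at most $m^d$ points of level at most $m$ in any fiber. Their total number is at most $v^tm^d$, and in case (b) it is at most $m^s$.

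\emph{Step 2: choosing rows for $S^*$.} Process the points of $S^*$ in nondecreasing order of level. For a point $x$ of level $m$ we choose a row $(x,y)$ with $y\in[n_1]\times\dots\times[n_s]$. In case (a), $n_j=Bm$ for $j\in J_0$ and $n_j=v$ otherwise. In case (b), $n_j=Bm$ for all $j$. In both cases $Bm\le n_j\le v$.

Let $\cE'=\cE\setminus\{[s]\}$. A \emph{ridge} is a tuple on a set $E\setminus\{c\}$ with $c\in E\in\cE'$. It is \emph{full} if at least $\eta v$ earlier rows contain it. We forbid $y$ if $(x,y)$ agrees with an earlier row on some $E\in\cE'$ or contains a full ridge.

Fix $E\in\cE'$, and let $n_E$ be the product of the numbers $n_j$ over the output columns of $E$. At most $n_E/B$ earlier rows have any prescribed values in the input columns of $E$. Indeed, if $E$ has $t$ input columns, there are at most $m^d$ such rows, and $n_E\ge(Bm)^d$. If $E$ has none, there are at most $v^tm^d=n_E/B^d$ rows in case (a) and at most $m^s=n_E/B^s$ in case (b). This bounds the fraction of choices of $y$ that $E$ forbids.
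\begin{itemize}
\item Agreement on $E$ forbids a fraction at most $1/B$.
\item If $c$ is an output column, at most $n_E/(B\eta v)$ full ridges on $E\setminus\{c\}$ are consistent with $x$. Each forbids a fraction at most $v/n_E$.
\item If $c$ is an input column, at most $vn_E/B$ earlier rows agree with $x$ on the input columns of $E\setminus\{c\}$. So at most $n_E/(B\eta)$ full ridges on $E\setminus\{c\}$ are consistent with $x$. Each forbids a fraction at most $1/n_E$.
\end{itemize}
The total forbidden fraction is at most $|\cE|(1+s/\eta)/B<1$, so $y$ can be chosen. At the end no two chosen rows agree on a member of $\cE$, and each ridge lies in at most $\eta v+1\le2\eta v$ of them.

\emph{Step 3: completing the array.} Let $\Phi$ consist of the tuples $\psi\in\Gamma^D$, $D\subseteq[2s]$, whose input part is clean and which do not agree with a chosen row on any $E\in\cE'$ contained in $D$. This is a complex. When a member is extended to a new column, at most $2^s\varepsilon v$ symbols make the input part unclean, by~\eqref{clean}. For each $E\in\cE'$, at most $2\eta v$ symbols create an agreement on $E$. Since $2^s\varepsilon+2\eta|\cE|\le\xi$, the complex is $\xi$-dense.

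For each $E\in\cE$, the set $\Phi_E$ consists exactly of the tuples on $E$ that lie in no chosen row. For $E=[s]$ this is the definition of $S^*$. For $E\in\cE'$ it holds because $E$ has at most $t$ input columns and contains no other member of $\cE$. Hence a tuple on $D\subseteq E$ that lies in $r$ chosen rows has exactly $v^{s-|D|}-r$ extensions in $\Phi_E$, and $\Phi$ is balanced.

The rows given by Lemma~\ref{lem:K}, together with the chosen rows, form an AONT. For $m\le m_0$ the required inclusion holds by Step 2. For $m>m_0$ it holds because $Km>K\gamma v\ge v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

We first round the linear program by the method of~\cite{BF}.

\begin{lemma}\label{lem:round}
For each $k\in[M]$ there is a set $T_k\subseteq\Gamma^s$ with $P(T_k)\ge\alpha_k$ that has at most $k+N$ points in every fiber.
\end{lemma}

\begin{proof}
Start with an optimal $f$ for $\alpha_k$. Call a point \emph{floating} if $0<f(x)<1$, and call a fiber \emph{active} if it has more than $N$ floating points. Each point lies in $N$ fibers. So, while floating points exist, they outnumber the active fibers, and some nonzero function $\Delta$ supported on them has sum zero on every active fiber. Choose its sign so that $\sum_xp(x)\Delta(x)\ge0$, and add a growing positive multiple of $\Delta$ to $f$ until some floating point reaches $0$ or $1$.

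Repeating this step ends with the indicator of a set $T_k$ with $P(T_k)\ge\alpha_k$. The sum on a fiber is $k$ when the fiber is first inactive. After that, at most $N$ of its entries change, each by less than $1$ in total.
\end{proof}

Number the $d$-tuples of positive integers in nondecreasing order of their largest entry, and let $\nu(y)$ be the number given to $y$. Thus $\nu(y)\le n^d$ for $y\in[n]^d$.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
For $k>M$ put $T_k=\Gamma^s$ and $\alpha_k=1$. Let $S_m$ be the union of the sets $T_{2^i}$ with $i\ge0$ and $2(N+1)2^i\le m^d$. Since $T_{2^i}$ has at most $(N+1)2^i$ points in each fiber, $S_m$ has at most $m^d$. Let $A$ be given by Lemma~\ref{lem:place}(a) with $J_0=J$, and put $\kappa=4(N+1)(2K)^d$.

For $k\in[M]$, choose $i$ with $k\le2^i<2k$ and let $m=\lceil(4(N+1)k)^{1/d}\rceil$. Then $T_{2^i}\subseteq S_m$ and $(Km)^d\le\kappa k$, so
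\[
\Pr[\nu(Y_J)\le\kappa k]\ge P(T_{2^i})\ge\alpha_{2^i}\ge\alpha_k .
\]
By Lemma~\ref{lem:dom}, the variable $Z=\lceil\nu(Y_J)/\kappa\rceil$ has $H(Z)\le H(Q)$. Given $Z$, the tuple $Y_J$ takes at most $\kappa$ values. Thus $H(Y_J)\le H(Q)+\log\kappa$, and~\eqref{identity} gives $\sigma_A(J)\ge U(P)-\log\kappa$.
\end{proof}

\section{AONT against all output sets}\label{sec:all}

A designer who does not know which outputs will be exposed wants to maximize $\min_J\sigma_A(J)$. The optimum is governed by
\[
W(P)=\E\min\Big\{\frac ts\log\frac1{p(X)},\ \min_I\log\frac1{p_I(X)}\Big\}.
\]
For independent inputs the first term is the average of the other $N$ terms, so $W(P)=\E\min_I\sum_{i\in I}\imath_i$.

\begin{theorem}\label{thm:all}
Suppose that a combinatorial $(t,s,v)$-AONT exists, and let $A$ range over all such AONTs.
\begin{enumerate}
\item[(1)] For every distribution $P$,
\[
W(P)-\log\log v-C_s\le\max_A\min_J\sigma_A(J)\le W(P)+\log(N+1).
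\]
\item[(2)] If the inputs are mutually independent, then
\[
W(P)-C_s\le\max_A\min_J\sigma_A(J)\le\max_A\max_J\sigma_A(J)\le W(P)+\log N .
\]
\item[(3)] If the inputs are mutually independent and $v=q^n$ for a prime power $q\ge2s$, then $C_s$ in (2) can be replaced by $d\log q+\log N$. This is achieved by an AONT that is linear up to a renaming of the symbols in each input column.
\end{enumerate}
\end{theorem}

Part (2) gives~\eqref{intro2}. The upper bounds and part (3) do not use Lemma~\ref{lem:K}. We need Han's inequality~\cite{CT}: any jointly distributed $Z_1,\dots,Z_s$ satisfy $\frac1N\sum_JH(Z_J)\ge\frac dsH(Z_1,\dots,Z_s)$.

\begin{proof}
\emph{Upper bounds.} Let $T=T(X)$ name a term that attains the minimum in $W(P)$, with $T=0$ for the first term and $T=I$ for the others. For every AONT,
\[
\sigma_A(J)=H(X|Y_J)\le H(T)+H(X|Y_J,T).
\]
Since $(X_I,Y_J)$ determines $X$, Gibbs' inequality gives
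\[
H(X|Y_J,T=I)\le H(X_I|T=I)\le\E\Big[\log\frac1{p_I(X)}\,\Big|\,T=I\Big].
\]
Han's inequality for the outputs conditioned on $T=0$, together with~\eqref{identity} and Gibbs' inequality, gives
\[
\frac1N\sum_JH(X|Y_J,T=0)\le\frac tsH(X|T=0)\le\E\Big[\frac ts\log\frac1{p(X)}\,\Big|\,T=0\Big].
\]
So the average of $\sigma_A(J)$ over $J$ is at most $W(P)+\log(N+1)$. For independent inputs we can always take $T\ne0$. Then no averaging over $J$ is needed, and $H(T)\le\log N$.

\emph{Lower bound in (1).} On the support of $P$ define
\[
\mu(x)=\max\Big\{p(x)^{-1/s},\ \max_I\big(p_I(x)/p(x)\big)^{1/d}\Big\}\ge1 ,
\]
so that $d\,\E\log\mu(X)=H(X)-W(P)$. Let $S_m=\{x:\mu(x)\le m\}$. A point of $S_m$ has probability at least $m^{-s}$, and it carries at least a fraction $m^{-d}$ of the probability of each fiber through it. So Lemma~\ref{lem:place}(b) applies. The resulting AONT has $Y\in[K2^\ell]^s$, where $\ell=\min\{\lceil\log\mu(X)\rceil,\lceil\log v\rceil\}$ takes at most $3\log v$ values. For every $J$,
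\[
H(Y_J)\le H(\ell)+d\,\E\log(K2^\ell)\le\log(3\log v)+d\log(2K)+H(X)-W(P),
\]
and~\eqref{identity} gives the claim.

\emph{Lower bound in (2).} From now on $D$ ranges over the $d$-subsets of $[s]$. By independence,
\begin{equation}\label{compl}
H(X)-W(P)=\E\max_D\log\frac1{p_D(X)} .
\end{equation}
List the values of $X_D$ in nonincreasing order of probability. Let $a^D_k$ be the probability of the $k$th value, and let $r_D(x)$ be the position of $x_D$ in the list. Put $R(x)=\max_Dr_D(x)$ and $S_m=\{x:R(x)\le m^d\}$. Every projection of $S_m$ to $d$ coordinates has at most $m^d$ elements. This gives the fiber condition, and Han's inequality for a uniformly random point of $S_m$ gives $|S_m|\le m^s$.

The AONT from Lemma~\ref{lem:place}(b) satisfies $\nu(Y_J)\le\kappa R(X)$ for every $J$, where now $\kappa=(2K)^d$; to see this, take $m=\lceil R(X)^{1/d}\rceil$. The distribution $a=\frac1N\sum_Da^D$ is nonincreasing, and $a_{R(x)}\ge\frac1N\min_Dp_D(x)$. Gibbs' inequality for $\nu(Y_J)$ with $w(z)=a_{\lceil z/\kappa\rceil}/\kappa$, followed by~\eqref{compl}, gives
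\[
H(Y_J)\le\log\kappa+\E\log\frac1{a_{R(X)}}\le\log(\kappa N)+H(X)-W(P).
\]

\emph{Proof of (3).} Let $G$ be an $s\times s$ Cauchy matrix over $\mathbb F_q$. All its square submatrices are invertible, so $y=Gx$ is an AONT over $\mathbb F_v$, as in~\cite{DES}. Fix $\mathbb F_q$-subspaces $V_0\subset\dots\subset V_n=\mathbb F_v$ with $|V_j|=q^j$, and put $\lambda(z)=\min\{j:z\in V_j\}$. Name the symbols of the $i$th input so that each $V_j$ consists of $q^j$ most likely values of $X_i$. Define
\[
w_i(0)=P_i(0),\qquad w_i(z)=\min\{P_i(z'):z'\in V_{\lambda(z)-1}\}\quad(z\ne0).
\]
Then $w_i(z)\ge P_i(x)$ whenever $\lambda(z)\le\lambda(x)$. The sum of $w_i$ over $V_1$ is $qP_i(0)$. For $j\ge2$, its sum over $V_j\setminus V_{j-1}$ is at most $qP_i(V_{j-1}\setminus V_{j-2})$. Hence $\sum_zw_i(z)\le q$.

Fix $J$. Let $D^*=D^*(X)$ be a set of $d$ positions with the largest values of $\lambda(X_i)$, and let $Z=(G_{J,D^*})^{-1}Y_J$. For $i\in D^*$, the entry $Z_i$ equals $X_i$ plus an $\mathbb F_q$-linear combination of the inputs outside $D^*$. Therefore $\lambda(Z_i)\le\lambda(X_i)$ and $w_i(Z_i)\ge P_i(X_i)$. The pair $(D^*,Z)$ determines $Y_J$. Gibbs' inequality with $w(D,z)=N^{-1}q^{-d}\prod_{i\in D}w_i(z_i)$ gives
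\[
H(Y_J)\le H(D^*,Z)\le\log N+d\log q+\E\sum_{i\in D^*}\imath_i .
\]
By~\eqref{compl} the last expectation is at most $H(X)-W(P)$.
\end{proof}

The first example below shows that both bounds of Theorem~\ref{old} can be far from the value taken by every AONT.

\begin{example}\label{ex:gap}
Let the inputs be independent. Let each equal $1$ with probability $1/2$ and otherwise be uniform on the remaining symbols. Let $Z$ count the inputs different from $1$, and put $\tau=\E(Z-d)^+>0$. Then $\log(1/p(X))=s+Z\log(v-1)\ge Z\log v$ and $W(P)=t+\tau\log(v-1)$. By Theorem~\ref{thm:bounds}(1), Remark~\ref{rem:L} and Theorem~\ref{thm:all}(2), every AONT satisfies
\[
\tau\log v-1\le\sigma_A(J)\le\tau\log v+t+\log N .
\]
For $t=1$ we have $\tau=2^{-s}$, whereas for $s\ge3$ and large $v$ Theorem~\ref{old} gives $0\le\sigma_A(J)\le1+\frac12\log(v-1)$. With $s=3$ and $v=2^{128}$, the earlier interval is about $[0,65]$ and the new one lies within $[15,18.6]$.
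\end{example}

The second shows that an error of order $\log\log v$ cannot be avoided in Theorem~\ref{thm:all}(1).

\begin{example}
Let $t=1$, $s=2$ and $v=2^n$. Take disjoint sets $\Gamma_i\subseteq\Gamma$ of size $2^i$ for $0\le i<n$. Choose $i$ uniformly, and then choose $X$ uniformly in $\Gamma_i^2$. Then $H(X)=\log n+n-1$ and $W(P)=\frac12\log n+\frac{n-1}2$. The distribution $b$ in~\eqref{sorted} is the average of the uniform distributions on the sets $[2^i]$, so $b_k\le2/(nk)$. Using $m!\ge(m/e)^m$, we get
\[
H(b)\ge\log\frac n2+\sum_kb_k\log k\ge\log\frac n2+\frac{n-1}2-\log e .
\]
Hence every AONT has $\sigma_A(J)\le U(P)\le W(P)-\frac12\log\log v+3$.
\end{example}

\section{Conclusion}\label{sec:end}

For every input distribution, the extreme values of $H(\mathcal X|\mathcal Y)$ over the combinatorial $(t,s,v)$-AONTs, when these exist, are $L(P)$ and $U(P)$ up to $O_s(1)$. No bound valid for all AONTs can therefore improve Theorem~\ref{thm:bounds} by more than a constant depending on $s$. The constant in Theorem~\ref{thm:up} is very large, so that theorem is informative only when $v$ is large in terms of $s$. It would be useful to have a small constant for dependent inputs, comparable to the one in Theorem~\ref{thm:all}(3). It also remains to determine $\max_A\min_J\sigma_A(J)$ up to $O_s(1)$ for dependent inputs, and to obtain corresponding results for the asymmetric AONTs studied in~\cite{Gu}.

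\end{document}
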